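# Note on Quantitative Robustness of the Multivariate Sample Mean: A Criterion and Two-Sided Bounds

Claude

*Autonomous unpublished manuscript*

Gordienko, Novikov, and Ruiz de Chávez bounded the Kantorovich distance between the distributions of two centered, $\sqrt n$-scaled sample means in $\mathbb R^k$, uniformly in $n$, by a multiple of a Kantorovich–Zolotarev distance between the observations. They required $k+2$ moments and a density with smooth convolution powers. Assuming only finite means, we prove that their inequality holds if and only if some convolution power of the reference distribution is not singular. In that case the Zolotarev metric can be replaced by a smaller one, and under a finite second moment the new bound is, locally, also a lower bound up to a constant. For every distribution with a finite mean, additive Poisson noise is a least favourable perturbation of size $\varepsilon\le1$, up to a dimensional factor and an additive term of order $\varepsilon$. We deduce a formula for the Hölder exponent of robustness in terms of the characteristic function. For a Cantor distribution the modulus of robustness has exact order $\varepsilon\sqrt{\log\log(1/\varepsilon)}$.

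## 1. Introduction

In Hampel's terminology [1], estimators are *qualitatively robust* at $\mathcal L$ if their distributions depend continuously on the distribution of the data at $\mathcal L$, uniformly in the sample size. Gordienko, Novikov, and Ruiz de Chávez [2] studied this property on the scale $n^{-1/2}$. Let $T_n$ and $\tilde T_n$ be the means of $n$ independent copies of random vectors $X\sim\mathcal L$ and $\tilde X\sim\tilde{\mathcal L}$ in $\mathbb R^k$. Their main result [2, Theorem 5] is

$$\sup_{n\ge1}\sqrt n\;l(T_n,\tilde T_n+\gamma)\le c\,\mu(\mathcal L,\tilde{\mathcal L}),\qquad \gamma=EX-E\tilde X. \tag{1}$$

Here $l$ is the Kantorovich metric, $\mu$ combines $l$ with the Zolotarev metric $\zeta_2$, and $c$ depends on $\mathcal L$. They assume that $E|X|^{k+2}<\infty$, that $E|\tilde X|^2<\infty$, and that $X$ has a density. Some convolution power of this density must be bounded and differentiable, with a bounded integrable gradient satisfying a tail condition.

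Inequality (1) extends a one-dimensional result of [3], and it has a counterpart in total variation [4]. Related bounds, with a normal or stable reference distribution, are known from the study of rates in the central limit theorem (see [5–8]). Recently Autran [9] obtained stability bounds and expansions of $l$ for infinitely divisible distributions with a Gaussian factor. For general $\mathcal L$, we know of no earlier weakening of the hypotheses of [2] and of no necessary and sufficient condition for (1).

Our first aim is to find the exact range of validity of (1) and its correct right-hand side. We prove the following.

- (i) For $\mathcal L$ with a finite mean, (1) holds for all $\tilde{\mathcal L}$ if and only if some convolution power of $\mathcal L$ has a nonzero absolutely continuous component (Theorem 4).
- (ii) Under this condition $\zeta_2$ can be replaced by a smaller metric $\kappa$. If also $E|X|^2<\infty$ and $\mu\le1$, the left-hand side of (1) is bounded above and below by multiples of the distance $l+\kappa$ between the centered distributions (Corollary 6). The lower bound is false with $\zeta_2$, even for normal $\mathcal L$.

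Our second aim is to describe what replaces (1) when it fails. Theorem 8 reduces this question to perturbations by Poisson noise. Theorem 9 gives upper and lower bounds in terms of the characteristic function. These bounds do not match exactly, but they determine the Hölder exponent of robustness for every $\mathcal L$ with a finite mean.

The sufficiency in (i) is proved by the convolution method. The necessity rests on a theorem of De Philippis and Rindler [10] about singular measures.

## 2. Basic Definitions

Throughout, $E|X|<\infty$ and $E|\tilde X|<\infty$, where $|\cdot|$ is the Euclidean norm. (In [2] the metrics are defined with the $\ell_1$-norm, which changes them by factors depending only on $k$.) We denote by $P$ and $Q$ the distributions of $X-EX$ and $\tilde X-E\tilde X$. Products and powers of measures are convolutions, $\delta_y$ is the unit mass at $y$, and $G_s$ is the normal distribution $N(0,sI)$. We write $Df$ for the gradient, and $D_if$, $D_hf$ for partial and directional derivatives.

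The *Kantorovich metric* is

$$l(X,Y):=\sup\{|Ef(X)-Ef(Y)|: f\text{ is 1-Lipschitz}\}. \tag{2}$$

It suffices to take $f$ in the class $C_b^\infty$ of bounded smooth functions with bounded derivatives. The *Zolotarev metric* [11] is

$$\zeta_2(X,Y):=\sup\{|Ef(X)-Ef(Y)|: f\text{ is Lipschitz},\ Df\text{ is 1-Lipschitz}\}. \tag{3}$$

In (3) the Lipschitz constant of $f$ is arbitrary; this requirement only serves to make the expectations exist without second moments. By Taylor's formula,

$$\zeta_2(X,Y)\le\tfrac12E|Y-X|^2\qquad\text{if }E(Y\mid X)=X. \tag{4}$$

The metric of [2] is

$$\mu(\mathcal L,\tilde{\mathcal L}):=\max\{2l(X,\tilde X),\ \zeta_2(P,Q)\}. \tag{5}$$

We also use

$$\kappa(P,Q):=\sup_{s>0}\sqrt s\;l(PG_s,QG_s), \tag{6}$$

which belongs to the family of smoothed ideal metrics of Rachev, Yukich, and Rüschendorf [6, 7]. If $f$ is 1-Lipschitz, Gaussian integration by parts shows that the gradient of $f*G_s$ is Lipschitz with constant $\sqrt{2/(\pi s)}$. Also $|EX-E\tilde X|\le l(X,\tilde X)$. Hence

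$$\kappa(P,Q)\le\sqrt{2/\pi}\;\zeta_2(P,Q)\le\mu(\mathcal L,\tilde{\mathcal L}),\qquad l(P,Q)\le\mu(\mathcal L,\tilde{\mathcal L}). \tag{7}$$

Finally, with $\gamma$ as in (1), put

$$\rho_n:=\sqrt n\;l(T_n,\tilde T_n+\gamma)=\frac{l(P^n,Q^n)}{\sqrt n},\qquad \rho=\rho(X,\tilde X):=\sup_{n\ge1}\rho_n. \tag{8}$$

Any other choice of $\gamma$ makes this supremum infinite, as linear test functions show.

## 3. Modulus of Robustness and Main Results

Let $N_\lambda$ be a Poisson random variable with mean $\lambda$, independent of the observations.

*Definition 1.* The *modulus of robustness* of the sample means at $\mathcal L$ is

$$\omega(\varepsilon):=\sup\{\rho(X,\tilde X):\mu(\mathcal L,\tilde{\mathcal L})\le\varepsilon\}. \tag{9}$$

The *Poisson modulus* is

$$\omega^*(\varepsilon):=\sup\{\rho(X,X+N_\lambda h):0\le\lambda\le\varepsilon/2,\ |h|\le1\}. \tag{10}$$

*Remark 2.* For $\tilde X=X+N_\lambda h$ with $|h|\le1$ we have $l(X,\tilde X)\le\lambda$ and, by (4), $\zeta_2(P,Q)\le\lambda/2$. Therefore $\omega^*\le\omega$. Inequality (1) says that $\omega(\varepsilon)\le c\varepsilon$.

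### 3.1. The Linear Robustness Inequality

**Assumption 3.** Some convolution power of $\mathcal L$ is not singular with respect to Lebesgue measure.

**Theorem 4.** *Let $E|X|<\infty$.*

*(a) Under Assumption 3 there are finite constants $a,b$, depending only on $\mathcal L$, such that for every $\tilde{\mathcal L}$ with a finite mean and every $n\ge1$,*

$$\sqrt n\;l(T_n,\tilde T_n+\gamma)\le\frac a{\sqrt n}\,l(P,Q)+b\,\kappa(P,Q). \tag{11}$$

*In particular, (1) holds with $c=a+b$.*

*(b) If Assumption 3 fails, then $\omega^*(\varepsilon)/\varepsilon\to\infty$ as $\varepsilon\to0$. Thus there is no finite $c$ for which (1) holds for all $\tilde{\mathcal L}$.*

*(c) With or without Assumption 3, if $v:=E|X-EX|^2+E|\tilde X-E\tilde X|^2<\infty$, then*

$$l(P,Q)\le\rho,\qquad\kappa(P,Q)\le3\sqrt v\,\rho. \tag{12}$$

*Remark 5.* (i) Assumption 3 is the condition in Prokhorov's central limit theorem in total variation [12]. It holds for every distribution with a density, for mixtures in which such a distribution has positive weight, and for the uniform distribution on a sphere when $k\ge2$.

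(ii) The constants are explicit. Suppose that $P^m\ge pU^2$ with $0<p<1$, where the distribution $U$ has density $w^2$, $w\in C_c^\infty$. Then one can take

$$a=m/p,\qquad b=4\sqrt{2Ja},\qquad\text{where } J=4\int|Dw|^2dx. \tag{13}$$

**Corollary 6.** *Let Assumption 3 hold and $E|X|^2<\infty$. There are $c_1,c_2>0$, depending only on $\mathcal L$, such that whenever $\mu(\mathcal L,\tilde{\mathcal L})\le1$,*

$$c_1\big[l(P,Q)+\kappa(P,Q)\big]\le\sup_{n\ge1}\sqrt n\;l(T_n,\tilde T_n+\gamma)\le c_2\big[l(P,Q)+\kappa(P,Q)\big]. \tag{14}$$

To see this, use in (3) the function equal to $|x|^2/2$ for $|x|\le r$ and to $r|x|-r^2/2$ elsewhere. Letting $r\to\infty$ gives $v\le2E|X-EX|^2+2$. Now apply (11) and (12).

Thus, on this ball, any valid right-hand side for (1) dominates a multiple of $l+\kappa$. The next example shows that $\mu$ can be of strictly larger order.

*Example 7.* Let $k=1$ and $\mathcal L=N(0,1)$. Fix a nonzero $H\in C_c^\infty(1,2)$ and put $H_j(x)=H(2^{-j}x)$. Obtain the density of $\tilde{\mathcal L}$ by adding $\eta\sum_{j=1}^MH_j'''$ to the normal density, with $\eta>0$ so small that the result is nonnegative. The mass and the mean are unchanged. The supports of the $H_j$ are disjoint, so integration by parts gives

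$$\zeta_2(P,Q)=\eta M\|H'\|_1,\qquad l(P,Q)\le\eta\|H''\|_1 .$$

The second derivative of the density of $G_s$ has $\mathbb L_1$-norm at most $1/s$. Hence

$$\sqrt s\;l(PG_s,QG_s)\le\eta\sum_{j\ge1}\min\Big\{\frac{\sqrt s}{2^j}\|H''\|_1,\ \frac{2^j}{\sqrt s}\|H\|_1\Big\}\le C\eta,$$

with $C$ independent of $s$ and $M$. By (11), $\rho/\mu=O(1/M)$ as $M\to\infty$.

### 3.2. Robustness at an Arbitrary Distribution

**Theorem 8.** *There is $C_k$, depending only on $k$, such that for every $\mathcal L$ with a finite mean and every $0<\varepsilon\le1$,*

$$\tfrac15\big(\varepsilon+\omega^*(\varepsilon)\big)\le\omega(\varepsilon)\le C_k\big(\varepsilon+\omega^*(\varepsilon)\big). \tag{15}$$

Let $\phi$ be the characteristic function of $X$, and put

$$q(\tau):=\min_{1\le|\xi|\le\tau}\big(1-|\phi(\xi)|\big),\qquad\alpha:=\limsup_{\tau\to\infty}\frac{\log(1/q(\tau))}{\log\tau}\in[0,\infty], \tag{16}$$

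with the convention $1/0=\infty$.

**Theorem 9.** *Let $E|X|<\infty$, $0<\varepsilon\le1$, $\tau\ge2$, and $q=q(\tau)$. Then*

$$\frac1{224}\min\Big\{\sqrt{\frac\varepsilon\tau},\ \frac\varepsilon{\sqrt q}\Big\}\le\omega(\varepsilon)\le C\bigg(\sqrt{\frac\varepsilon\tau}+\varepsilon\sqrt{\frac{\log(\tau/q)}q}\bigg), \tag{17}$$

*where $C$ depends only on $k$ and $E|X-EX|$.*

**Corollary 10.** *Let $E|X|<\infty$. The following hold as $\varepsilon\to0$.*

*(i) If $|\phi(\xi)|=1$ for some $\xi\ne0$, then $\omega(\varepsilon)$ has exact order $\sqrt\varepsilon$. Otherwise $\omega(\varepsilon)=o(\sqrt\varepsilon)$.*

*(ii) The Hölder exponent of robustness is*

$$\sup\{\theta:\omega(\varepsilon)=O(\varepsilon^\theta)\}=\frac{\alpha+2}{2\alpha+2}, \tag{18}$$

*which is read as $1/2$ when $\alpha=\infty$.*

*(iii) If $\limsup_{|\xi|\to\infty}|\phi(\xi)|<1$, then $\omega(\varepsilon)=O\big(\varepsilon\sqrt{\log(1/\varepsilon)}\big)$.*

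*Remark 11.* (i) The universal bound $\omega(\varepsilon)=O(\sqrt\varepsilon)$ is not new. It also follows from the ideality of $\zeta_2$ and the known inequality $l\le C\sqrt{\zeta_2}$ (see [11, 13]). In particular, the example of nonrobustness mentioned in [2, Remark 6(iii)] cannot concern qualitative robustness with respect to the metric (5).

(ii) Finiteness of $\alpha$ is a weak Cramér condition, of the kind used for Edgeworth expansions by Angst and Poly [14] and Bobkov [15].

*Example 12.* Let $X$ be uniform on $\{0,1,\sqrt2\}$. Then $1-|\phi(2\pi u)|$ is comparable to $\operatorname{dist}(u,\mathbb Z)^2+\operatorname{dist}(\sqrt2u,\mathbb Z)^2$. By Dirichlet's theorem, and because $\sqrt2$ is badly approximable, $q(\tau)$ has exact order $\tau^{-2}$. The exponent (18) is therefore $2/3$.

*Example 13.* Let $X=\sum_{j\ge1}3^{-j}B_j$, where the $B_j$ are independent and uniform on $\{0,1\}$, so that $2X$ has the classical Cantor distribution. We prove in the Appendix that, for some $c,C>0$ and all small $\varepsilon$,

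$$c\,\varepsilon\sqrt{\log\log(1/\varepsilon)}\le\omega(\varepsilon)\le C\,\varepsilon\sqrt{\log\log(1/\varepsilon)}. \tag{19}$$

## Appendix

### A. The Proofs

For a finite signed measure $\sigma$, put $\|\sigma\|_V:=|\sigma|(\mathbb R^k)$, and let $\|\sigma\|_l$ be the supremum of $|\int f\,d\sigma|$ over 1-Lipschitz $f\in C_b^\infty$. Integrable functions are identified with measures. We write

$$\sigma[F](x):=\int F(x+y)\,\sigma(dy).$$

These operators commute with each other and with differentiation. For 1-Lipschitz $f\in C_b^\infty$,

$$\|\sigma[f]\|_\infty\le\|\sigma\|_l,\qquad\|\sigma\sigma'\|_l\le\|\sigma\|_V\|\sigma'\|_l. \tag{A.1}$$

The identity

$$P^n-Q^n=\sum_{r=0}^{n-1}P^r(P-Q)Q^{n-1-r} \tag{A.2}$$

gives $l(P^n,Q^n)\le n\,l(P,Q)$, and likewise $\zeta_2(P^n,Q^n)\le n\,\zeta_2(P,Q)$.

Let $\Pi_{t,h}$ be the distribution of $(N_t-t)h$, and put $L_hF:=F(\cdot+h)-F-D_hF$. Differentiating in $t$, we obtain

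$$\Pi_{t,h}[F]-F=\int_0^t\Pi_{s,h}[L_hF]\,ds,\qquad F\in C_b^\infty. \tag{A.3}$$

Since $\Pi_{\lambda,h}^n=\Pi_{n\lambda,h}$,

$$\omega^*(\varepsilon)=\sup\big\{n^{-1/2}\|P^n(\Pi_{t,h}-\delta_0)\|_l:\ n\ge1,\ 0\le t\le n\varepsilon/2,\ |h|\le1\big\}. \tag{A.4}$$

If $Y$ is binomial with parameters $i\ge0$ and $p$, then $E(Y+1)^{-1}\le1/(p(i+1))$. Therefore

$$E(Y+1)^{-1/2}\le(p(i+1))^{-1/2}. \tag{A.5}$$

#### A.1. Proof of Theorem 4

*Proof of (a).* Some power $P^s$ dominates a measure with a bounded nonzero density $g\ge0$. The function $g*g$ is continuous and is not identically zero. Hence $P^{2s}$ dominates a positive multiple of a distribution $U$ with density $u=w^2$, $w\in C_c^\infty$. With $m=4s$ we get

$$P^m=pU^2+(1-p)W \tag{A.6}$$

for some $0<p<1$ and some distribution $W$.

Let $u_j$ be the density of $U^j$. We bound its derivatives by the usual averaging of scores (cf. [16]). Let $\xi_1,\xi_2,\dots$ be independent with distribution $U$, and put $\psi_i=2D_iw/w$ on $\{w\ne0\}$. Then $E\psi_i(\xi_1)=0$ and $E\psi_i(\xi_1)^2\le J_i:=4\int(D_iw)^2dx$. For bounded measurable $f$, symmetry gives

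$$\int fD_iu_j\,dx=E\Big[f(\xi_1+\dots+\xi_j)\,\frac1j\sum_{r=1}^j\psi_i(\xi_r)\Big].$$

So $\|D_iu_j\|_1\le\sqrt{J_i/j}$. Since $D_i^2u_{2j}=D_iu_j*D_iu_j$, the Laplacian satisfies $\|\Delta u_{2j}\|_1\le J/j$, with $J$ as in (13).

Put $\sigma=P-Q$ and $\kappa=\kappa(P,Q)$, which we may suppose finite. By the heat equation,

$$U^{2j}=U^{2j}G_s-\frac12\int_0^s(\Delta u_{2j})*G_r\,dr .$$

Convolve with $\sigma$, and use (A.1) and (6). For $j\ge1$ and $s=j/J$ this gives

$$\|U^{2j}\sigma\|_l\le\frac\kappa{\sqrt s}+\frac J{2j}\int_0^s\frac\kappa{\sqrt r}\,dr=2\kappa\sqrt{\frac Jj}\le2\kappa\sqrt{\frac{2J}{j+1}}. \tag{A.7}$$

Now let $r\ge0$ be an integer and $i=\lfloor r/m\rfloor$, so that $i+1\ge(r+1)/m$. Expand the $i$th power of (A.6) by the binomial formula. By (A.5) and (A.7),

$$\|P^r\sigma\|_l\le\|P^{mi}\sigma\|_l\le(1-p)^{\lfloor r/m\rfloor}\,l(P,Q)+2\kappa\sqrt{\frac{2Jm}{p(r+1)}} .$$

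Summing over $r<n$ and using (A.2), we get $l(P^n,Q^n)\le a\,l(P,Q)+b\kappa\sqrt n$ with the constants (13). This is (11), and (1) follows from (7). $\square$

For part (b) we use the following result.

**Theorem (De Philippis and Rindler [10, Corollary 1.13]).** *Let $A$ be a finite $\mathbb R^{k\times k}$-valued measure on $\mathbb R^k$ whose row-wise distributional divergence is a finite measure. Then $dA/d|A|$ has rank at most $k-1$ almost everywhere with respect to the singular part of $|A|$.*

**Lemma A.1.** *If $R$ is a singular probability measure and $e_1,\dots,e_k$ is the standard basis, then*

$$\liminf_{t\downarrow0}\frac1t\sum_{i=1}^k\|R(\Pi_{t,e_i}-\delta_0)\|_l\ge1. \tag{A.8}$$

*Proof.* Each norm in (A.8) is at most $E|N_t-t|\le2t$. Choose a sequence $t\downarrow0$ along which the lower limit is attained and $t^{-1}\|R(\Pi_{t,e_i}-\delta_0)\|_l\to b_i$ for each $i$. By (A.3),

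$$\Big|\int L_{e_i}f\,dR\Big|\le b_i\|Df\|_\infty,\qquad f\in C_c^\infty .$$

The Hahn–Banach and Riesz theorems provide $\mathbb R^k$-valued measures $\nu_i$ such that $|\nu_i|(\mathbb R^k)\le b_i$ and $\int L_{e_i}f\,dR=\int Df\cdot d\nu_i$ for these $f$. This means that

$$\operatorname{div}(e_iR+\nu_i)=R-R\delta_{e_i}.$$

The theorem above therefore applies to the matrix measure $A$ with rows $e_iR+\nu_i$.

Write $\nu_i=g_iR+\nu_i'$, where $g_i$ is a vector-valued density and $\nu_i'\perp R$. Choose a Lebesgue-null Borel set which has full $R$-measure and is null for every $|\nu_i'|$. On this set $|A|$ coincides with its singular part, and $A$ has density $I+B$ with respect to $R$, where $B$ has rows $g_i$.

It follows that $I+B(x)$ is not invertible for $R$-almost every $x$. At such a point the operator norm of $B(x)$ is at least $1$, and so $\sum_i|g_i(x)|\ge1$. Integrating against $R$ gives $\sum_ib_i\ge1$. $\square$

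*Proof of (b).* Every $P^n$ is singular. Fix $n$ and apply Lemma A.1 with $R=P^n$ and $t=n\varepsilon/2$. By (A.4),

$$\liminf_{\varepsilon\to0}\frac{\omega^*(\varepsilon)}\varepsilon\ge\frac{\sqrt n}{2k}.$$

Since $n$ is arbitrary, (b) follows. $\square$

*Proof of (c).* The first inequality is $\rho_1\le\rho$. For the second we may suppose $v>0$. Taylor's formula at the origin gives $\kappa\le\zeta_2(P,Q)\le v/2<\infty$.

By (A.2), $P^n-Q^n=nM\sigma$, where $\sigma=P-Q$ and $M=n^{-1}\sum_{r<n}P^rQ^{n-1-r}$. The distribution $M$ is centered, and $\int|y|^2dM=(n-1)v/2$. The second derivative of the density of $G_r$ in any unit direction has $\mathbb L_1$-norm $r^{-1}\sqrt{8/(\pi e)}<1/r$. Taylor's formula therefore gives

$$\|(M-\delta_0)G_{s/2}\|_V\le\frac{(n-1)v}{2s}.$$

From $G_s\sigma=G_sM\sigma-\big((M-\delta_0)G_{s/2}\big)\big(G_{s/2}\sigma\big)$ we obtain

$$\sqrt s\,\|G_s\sigma\|_l\le\rho\sqrt{\frac sn}+\frac{(n-1)v}{2s}\,\sqrt2\,\kappa .$$

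Take $n=\lceil s/(2v)\rceil$, and then the supremum over $s>0$. This gives $\kappa\le\sqrt{2v}\,\rho+\sqrt2\,\kappa/4$, which implies (12). $\square$

#### A.2. Proof of Theorem 8

The next lemma shows that a function which is insensitive to Poisson noise is insensitive to every perturbation of the same size. Its proof uses integral means of a semigroup, a standard device of approximation theory (see [17]).

**Lemma A.2.** *Let $F\in C_b^\infty$ and $t>0$. Suppose that*

$$\|\Pi_{s,h}[F]-F\|_\infty\le\beta\qquad\text{for all }0\le s\le t,\ |h|\le1 .$$

*If distributions $R,R'$ with finite means satisfy $l(R,R')\le2t$ and $\zeta_2(R,R')\le2t$, then $|\int F\,d(R-R')|\le C_k\beta$.*

*Proof.* For $|h|\le1$ put $A_h:=t^{-1}\int_0^t\Pi_{s,h}\,ds$. This is a probability measure. By the hypothesis and (A.3),

$$\|A_h[F]-F\|_\infty\le\beta,\qquad\|L_hA_h[F]\|_\infty\le\beta/t. \tag{A.9}$$

Let $d_y:=\delta_y+\delta_{-y}-2\delta_0$, so that $d_h[\,\cdot\,]=L_h+L_{-h}$. By (A.9), the function $H=(A_hA_{-h})[F]$ satisfies $\|H-F\|_\infty\le2\beta$ and $\|d_h[H]\|_\infty\le2\beta/t$.

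Put $m=\lceil\sqrt t\,\rceil$. We have $d_{mh}=d_h\sum_{|i|<m}(m-|i|)\delta_{ih}$, and the last sum has mass $m^2$. Hence

$$\|d_{mh}[F]\|_\infty\le8\beta+2m^2\beta/t\le10m^2\beta/t,\qquad|h|\le1. \tag{A.10}$$

Fix an even smooth probability density $\psi$ supported in the unit ball. Define $F_1(x)=\int F(x+my)\psi(y)\,dy$ and $F_0=F-F_1$. The functions $D_iD_j\psi$ are even and have integral zero, so

$$F_0=-\frac12\int d_{my}[F]\,\psi(y)\,dy,\qquad D_iD_jF_1=\frac1{2m^2}\int d_{my}[F]\,D_iD_j\psi(y)\,dy .$$

By (A.10), $\|F_0\|_\infty\le5m^2\beta/t$, and $DF_1$ is Lipschitz with constant $C_k\beta/t$. The bound on $\zeta_2(R,R')$ gives $|\int F_1\,d(R-R')|\le C_k\beta$.

If $t\ge1$, then $m^2\le4t$ and $\|F_0\|_\infty\le20\beta$, which completes the proof in this case.

If $t<1$, then $m=1$. Since $F_0$ is the difference between $F$ and an average of its translates, it satisfies (A.9) with $2\beta$ in place of $\beta$. Put $F_2=(A_{e_1}\cdots A_{e_k})[F_0]$. Then $\|F_2-F_0\|_\infty\le2k\beta$, and

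$$\|D_iF_2\|_\infty=\|F_2(\cdot+e_i)-F_2-L_{e_i}F_2\|_\infty\le2\|F_0\|_\infty+2\beta/t\le12\beta/t .$$

The bound on $l(R,R')$ now gives $|\int F_0\,d(R-R')|\le(4k+24\sqrt k)\beta$. $\square$

*Upper bound in (15).* Let $\mu(\mathcal L,\tilde{\mathcal L})\le\varepsilon$, and let $1\le r\le j$ be integers. Put $t=j\varepsilon/2$. Both $l(P^r,Q^r)$ and $\zeta_2(P^r,Q^r)$ are at most $r\varepsilon\le2t$.

For 1-Lipschitz $f\in C_b^\infty$, (A.1) and (A.4) show that $F=P^j[f]$ satisfies the hypothesis of Lemma A.2 with $\beta=\sqrt j\,\omega^*(\varepsilon)$. Therefore

$$\|P^j(P^r-Q^r)\|_l\le C_k\sqrt j\,\omega^*(\varepsilon). \tag{A.11}$$

Let $j$ run over the numbers $1,2,4,\dots$ that are less than $n$, and put $r_j=\min\{j,n-j\}$. Then

$$P^n-Q^n=(P-Q)Q^{n-1}+\sum_jP^j(P^{r_j}-Q^{r_j})Q^{n-j-r_j}.$$

Since $\sum_j\sqrt j\le4\sqrt n$, (A.11) gives $l(P^n,Q^n)\le\varepsilon+4C_k\sqrt n\,\omega^*(\varepsilon)$, as required.

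*Lower bound in (15).* Obtain $X'$ from $X$ by rounding its first coordinate at random to one of the two adjacent points of $\varepsilon\mathbb Z$, in such a way that $E(X'\mid X)=X$. Then $E|X'-X|\le\varepsilon/2$ and $E|X'-X|^2\le\varepsilon^2/4$, so $\mu(X,X')\le\varepsilon$ by (4).

Define $X''$ in the same way with the grid $\varepsilon(\mathbb Z+\frac12)$. The supports of $X'$ and $X''$ are at least $\varepsilon/2$ apart, so $l(X,X')+l(X,X'')\ge\varepsilon/2$. Taking $n=1$ in (8), we get

$$\omega(\varepsilon)\ge\varepsilon/4. \tag{A.12}$$

Together with $\omega\ge\omega^*$, this proves the lower bound. $\square$

#### A.3. Proofs of Theorem 9 and Corollary 10

**Lemma A.3.** *Let $K$ be a centered distribution with $\int|x|^2dK\le\eta^2$, let $m,r\ge1$ be integers, and put $R=P^mK$. If $\|R(\delta_y-\delta_0)\|_V\le1$ for all $|y|\le1/r$, then*

$$\omega^*(\varepsilon)\le\frac{2\eta}{\sqrt m}+2r\varepsilon\sqrt m. \tag{A.13}$$

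*Proof.* We first extract a Bernoulli component, following Mineka [18]. For $|y|\le1/r$, the minimum $\nu$ of the measures $R$ and $R\delta_{-y}$ has mass at least $1/2$. Moreover $R\ge\nu B$, where $B=(\delta_0+\delta_y)/2$. Thus $R=\frac12R'B+\frac12R''$ for some distributions $R',R''$. By unimodality of the binomial coefficients,

$$\|B^i(\delta_y-\delta_0)\|_V\le2^{1-i}\binom i{\lfloor i/2\rfloor}\le\frac2{\sqrt{i+1}} .$$

Expanding $R^j$ and using (A.5), we get $\|R^j(\delta_y-\delta_0)\|_V\le3/\sqrt{j+1}$ for $j\ge0$. By the triangle inequality,

$$\|R^j(\delta_y-\delta_0)\|_V\le\frac{3r}{\sqrt{j+1}}\qquad\text{for all }|y|\le1. \tag{A.14}$$

Let $|h|\le1$. For $f\in C_b^\infty$ we have $L_hR^j[f]=\int_0^1\big(R^j(\delta_{\theta h}-\delta_0)\big)[D_hf]\,d\theta$. So (A.3) and (A.14) give

$$\|R^j(\Pi_{t,h}-\delta_0)\|_l\le\frac{3rt}{\sqrt{j+1}} .$$

Also $\|R^j-P^{mj}\|_l\le\|K^j-\delta_0\|_l\le\eta\sqrt j$. For $j=\lfloor n/m\rfloor$ and $t\le n\varepsilon/2$ we conclude that

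$$\|P^n(\Pi_{t,h}-\delta_0)\|_l\le2\eta\sqrt j+\frac{3rt}{\sqrt{j+1}}\le\sqrt n\Big(\frac{2\eta}{\sqrt m}+\frac32r\varepsilon\sqrt m\Big).$$

Now apply (A.4). $\square$

*Upper bound in (17).* We may suppose $q>0$. Below, $C$ depends only on $k$ and $E|X-EX|$.

Fix an even Schwartz probability density $\psi$ whose Fourier transform vanishes outside the unit ball. Fix also a real Schwartz function $\chi$ whose Fourier transform equals $1$ on that ball. Let $K$ have density $\psi_\tau(x)=\tau^k\psi(\tau x)$, so that we can take $\eta=C/\tau$. The density $f$ of $R=P^mK$ satisfies

$$D_if=(D_i\chi)*f+P^m*g,\qquad g:=D_i\psi_\tau-\chi*D_i\psi_\tau .$$

We have $\int(1+|x|)|g|\,dx\le C\tau$, and the Fourier transform of $g$ vanishes outside $\{1\le|\xi|\le\tau\}$. On that set $|\phi|^m\le e^{-qm}$. Fourier inversion and the bound $\int|x|\,dP^m\le Cm$ give

$$\|P^m*g\|_\infty\le C\tau^{k+1}e^{-qm},\qquad\int|x|\,|P^m*g|\,dx\le C\tau m .$$

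Use the first estimate for $|x|\le\tau m$ and the second elsewhere. Then

$$\|P^m*g\|_1\le C\tau^{2k+1}m^ke^{-qm}+C\le C(\tau/q)^{2k+1}e^{-qm/2}+C .$$

Consequently $\|D_if\|_1\le C$ for all $i$ whenever $m\ge m_0:=(4k+2)q^{-1}\log(\tau/q)$. For such $m$, Lemma A.3 applies with some $r\le C$. Choose $m=\lceil\max\{m_0,1/(\varepsilon\tau)\}\rceil$. Since $m_0>1$, (A.13) and Theorem 8 give the upper bound.

*Lower bound in (17).* Put $y=\min\{1/(\varepsilon\tau),1/q\}$. We must show that $\omega(\varepsilon)\ge\varepsilon\sqrt y/224$. For $y<2$ this follows from (A.12).

Let $y\ge2$, $n=\lfloor y/2\rfloor\ge y/4$, and $t=n\varepsilon/2$. Choose $\xi$ with $r:=|\xi|\in[1,\tau]$ and $|\phi(\xi)|=1-q$, and put $h=\xi/r$. The characteristic function of $\Pi_{t,h}$ at $\xi$ is $e^z$, where $z=t(e^{\mathrm ir}-1-\mathrm ir)$. We have

$$tr/7\le t(r-\sin r)\le|z|\le2tr\le1,$$

and so $|e^z-1|\ge|z|/4$. Also $(1-q)^n\ge1-nq\ge1/2$. The test functions $r^{-1}\cos(\langle\xi,x\rangle+\theta)$, $\theta\in\mathbb R$, give

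$$\|P^n(\Pi_{t,h}-\delta_0)\|_l\ge r^{-1}(1-q)^n|e^z-1|\ge n\varepsilon/112 .$$

By (A.4), $\omega(\varepsilon)\ge\varepsilon\sqrt n/112\ge\varepsilon\sqrt y/224$. $\square$

*Proof of Corollary 10.* Since $E|N_t-t|\le\sqrt t$, (A.4) and Theorem 8 give $\omega(\varepsilon)=O(\sqrt\varepsilon)$ for every $\mathcal L$.

If $|\phi(\xi)|=1$ for some $\xi\ne0$, the same holds at all integer multiples of $\xi$. Then $q(\tau)=0$ for some $\tau$, and (17) gives a lower bound of order $\sqrt\varepsilon$. Otherwise $q(\tau)>0$ for every $\tau$, and (17) gives $\limsup_{\varepsilon\to0}\omega(\varepsilon)/\sqrt\varepsilon\le C/\sqrt\tau$ for every $\tau\ge2$. This proves (i).

For (ii), let $\alpha'>0$ and relate $\varepsilon$ and $\tau$ by $\varepsilon=\tau^{-1-\alpha'}$. Then

$$\sqrt{\varepsilon/\tau}=\varepsilon\tau^{\alpha'/2}=\varepsilon^{\theta'},\qquad\theta'=\frac{\alpha'+2}{2\alpha'+2}.$$

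If $\alpha'>\alpha$, then $q(\tau)\ge\tau^{-\alpha'}$ for large $\tau$, and (17) gives $\omega(\varepsilon)=O(\varepsilon^{\theta'}\sqrt{\log(1/\varepsilon)})$. If $\alpha'<\alpha$, then $q(\tau)\le\tau^{-\alpha'}$ along a sequence $\tau\to\infty$, and along it $\omega(\varepsilon)\ge\varepsilon^{\theta'}/224$. Let $\alpha'\to\alpha$. The remaining bounds, for $\alpha=0$ and $\alpha=\infty$, are (A.12) and $\omega(\varepsilon)=O(\sqrt\varepsilon)$.

The hypothesis of (iii) excludes $|\phi(\xi)|=1$ for $\xi\ne0$, and hence implies $\inf_\tau q(\tau)>0$. Take $\tau=1/\varepsilon$ in (17). $\square$

#### A.4. Proof of (19)

Let $S_n$ be the sum of $n$ independent copies of the variable $X$ of Example 13.

*Upper bound.* Put $M=\lceil\log_3(1/\varepsilon)\rceil$, let $i$ be the least integer with $M4^{-i}\le1/4$, and put $m=2i$. Then $m=O(\log\log(1/\varepsilon))$. We can write $S_m=\sum_j3^{-j}Y_j$, where the $Y_j$ are independent with distribution

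$$\Big(\frac{\delta_0+\delta_1}2\Big)^{2i}=\Big(\frac34U+\frac14\delta_1\Big)^i,$$

and $U$ is uniform on $\{0,1,2\}$.

Apply this decomposition to $Y_1,\dots,Y_M$. It shows that the distribution of $S_m$ has a mixture component of weight $(1-4^{-i})^M\ge3/4$ with the uniform distribution on $3^{-M}\{0,\dots,3^M-1\}$ as a convolution factor. Let $K$ be uniform on $[-3^{-M}/2,3^{-M}/2]$. The corresponding component of $R=P^mK$ has a factor which is uniform on an interval of length $1$. Hence $\|R(\delta_y-\delta_0)\|_V\le2|y|+1/2$.

Lemma A.3 applies with $r=4$ and $\eta=\varepsilon$. By Theorem 8, $\omega(\varepsilon)\le C\varepsilon\sqrt m$.

*Lower bound.* Put

$$\varphi(u):=Ee^{2\pi\mathrm iuX}=\prod_{j\ge1}\frac{1+e^{2\pi\mathrm iu3^{-j}}}2,\qquad z:=\varphi(1).$$

Then $0<|z|<1$, and $\varphi(3u)=\varphi(u)$ for integer $u$. For integer $d\ge0$, splitting the product after $d$ factors gives

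$$\varphi(3^d-1)=E\exp\Big(-2\pi\mathrm i\sum_{j\le d}3^{-j}B_j\Big)\cdot\varphi(1-3^{-d}).$$

These two factors are within $\pi3^{-d}$ of $\bar z$ and $z$, respectively. Therefore

$$\big|\varphi(3^d-1)^n-|z|^{2n}\big|\le2\pi n3^{-d}. \tag{A.15}$$

Now put $M=\lceil900\,n|z|^{-2n}\rceil$ and $W(x)=M^{-1}\sum_{j=0}^{M-1}e^{2\pi\mathrm i3^jx}$. Then $EW(S_n)=z^n$. By (A.15) and orthogonality,

$$E|W(S_n)-z^n|^2\le4\pi n/M,\qquad\int_0^1|W|^2dx=1/M .$$

The function $g=\min\{1,|z|^{-n}|W|\}$ has period $1$ and is Lipschitz with constant $\Lambda:=2\pi3^M|z|^{-n}$. Since $1-g\le|z|^{-n}|W-z^n|$, the last display gives

$$Eg(S_n)\ge7/8,\qquad\int_0^1g\,dx\le1/8 .$$

The function $f(x)=\int_0^xg(y)\,dy$ is 1-Lipschitz, and $f(x+j)=f(x)+j\int_0^1g\,dy$ for integer $j$. Hence, if $t\Lambda\le1/4$,

$$Ef(S_n)-Ef(S_n+N_t-t)=E\int_{S_n-t}^{S_n}g\,dy-t\int_0^1g\,dy\ge t\Big(\frac78-t\Lambda-\frac18\Big)\ge\frac t2 .$$

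Take $t=n\varepsilon/2$. By (A.4), $\omega(\varepsilon)\ge\varepsilon\sqrt n/4$ whenever $2n\Lambda\varepsilon\le1$. Since $\log\log(2n\Lambda)\le Cn$ for an absolute constant $C$, this condition holds for $n=\lfloor C^{-1}\log\log(1/\varepsilon)\rfloor$ when $\varepsilon$ is small. $\square$
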